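# Gradient and Kriging Posteriors Can Diverge Under Spatial Dirichlet Process Models

Claude

*Autonomous unpublished manuscript*

**Abstract** The spatial Dirichlet process (SDP) learns a spatial distribution from replicated surfaces and then predicts gradients and values at new sites. We show that, for the Matérn SDP with its customary hyperpriors, these predictions can diverge as the number $T$ of independent replicates at $n\ge2$ fixed sites grows. This happens even when the replicates come from a Gaussian process in the centering family. Suppose that the nugget is known and that the true law at the sites is sub-Gaussian with a nondegenerate normal component. Then this law is estimated consistently, yet the posterior sill has exact order $\log T$, the number of clusters has exact order $(\log T)^n$, and credible intervals for directional derivatives have length at least of order $\sqrt{\log T}$. With an inverse gamma prior on the nugget, the sill has the same order for two-component normal mixtures whose covariance matrices have different smallest eigenvalues. Under that prior we also prove divergence, with variance at least of order $\log\log T$, for Gaussian replicates whose covariance matrix has a simple smallest eigenvalue, given enough sites (eight in the plane). The main tool is a two-sided comparison between a Dirichlet process and its Carathéodory reductions. For a known nugget, a change to the prediction step recovers the correct limit under Matérn Gaussian replicates.

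## 1 Introduction

Rates of change of a spatial surface are of direct interest in studies of pollution, temperature and land values. They are never measured, so what is reported about them depends on how a model continues the surface away from the monitoring sites. Banerjee et al. (2003) developed Bayesian gradient inference for Gaussian processes. Guindani and Gelfand (2006) carried it over to the spatial Dirichlet process (SDP) of Gelfand et al. (2005), which places a Dirichlet process (DP) prior on the distribution of the surface and learns that distribution from replicates.

The premise of this methodology is that replication improves the inference. In its support, Guindani and Gelfand refer to the consistency of DP mixtures (Ghosal et al., 1999). That theory, and its refinements by Ghosal and van der Vaart (2001) and Nguyen (2013), concern the distribution at the sites. A gradient also depends on the covariance parameters of the base process. We study the posterior of those parameters.

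The difficulty is that the base process is fitted to the distinct clusters, each counted once whatever its size (Antoniak, 1974). To reproduce a normal population accurately, the model must put many clusters at distance of order $\sqrt{\log T}$ from the center. If these make up a fixed fraction of all clusters, they inflate the variance of the base process without bound. The hard part is to exclude a still larger number of clusters near the center, which a random precision parameter makes inexpensive.

Several earlier results are related. Diaconis and Freedman (1986) showed that a finite dimensional parameter attached to a Dirichlet prior can be estimated inconsistently. For data from a finite mixture, the posterior number of clusters was studied by Miller and Harrison (2014) and Ascolani et al. (2023). Ascolani (2026) obtained its order, $\log T$, for a finite true mixture, a fixed compactly supported base measure and a fixed, sufficiently large precision. He lists a random precision and an infinite true mixture as further directions, and both are present here. For the nonparametric maximum likelihood estimator, the number of atoms was bounded by Polyanskiy and Wu (2020) and Han et al. (2026). Ma et al. (2024) determined how many components are needed to approximate a univariate normal mixture, and we adapt their use of trigonometric moments. We know of no earlier result on the divergence of the base measure, or on its consequences for spatial prediction.

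We find the exact posterior orders of the base covariance, the precision and the number of clusters when the nugget is known and the true law is sub-Gaussian with a normal component. We also treat an unknown nugget for two classes of true laws. The second class includes, for almost every configuration of the sites, the simulation design of Guindani and Gelfand (2006). In all these cases, under the conditions of Theorem 2, the posterior of a gradient eventually leaves every bounded interval, although its prior is proper.

Section 2 recalls the model and its prediction step. Section 3 states the main theorems, and Section 4 gives the distribution theory behind them. Section 5 describes a remedy, Section 6 treats the example, and Section 7 closes with open questions. All proofs are in the Appendix.

## 2 A Review

### 2.1 The Spatial Dirichlet Process Model

Let $s_1,\dots,s_n$ be distinct sites in $\mathbb R^d$, with $n\ge2$. Replicate $t$ is a surface $\theta_t(\cdot)$, observed with error at these sites. The surfaces are drawn from a DP whose base measure is a Gaussian process with mean $x(s)^\top\beta$ and Matérn covariance with sill $\sigma^2$, decay $\phi>0$ and smoothness $\nu\in(1,2)$. The covariates $x(s)$ are known, differentiable and common to the replicates, which lets us absorb the trend into the base measure.

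Writing $\theta_t\in\mathbb R^n$ for the values at the sites, the model is

$$
Y_t\mid\theta_t,\tau\sim N_n(\theta_t,\tau^2I),\qquad \theta_t\mid G\overset{iid}{\sim}G,\qquad G\mid\alpha,m,\Sigma\sim DP\big(\alpha N_n(m,\Sigma)\big),\tag{1}
$$

for $t=1,\dots,T$. The parameters $\alpha$, $(m,\Sigma)$ and $\tau$ are independent a priori. The precision $\alpha$ is gamma with shape $a_\alpha$ and rate $b_\alpha$. The nugget $\tau^2$ is either known or inverse gamma. We write $T^*$ for the number of distinct vectors among the $\theta_t$.

In the *Matérn SDP*, $m=X\beta$ and $\Sigma=\sigma^2H(\phi,\nu)$, where $H$ is the correlation matrix. We take independent priors, normal for $\beta$, inverse gamma for $\sigma^2$, and arbitrary but proper for $(\phi,\nu)$. With an inverse gamma nugget, these include the priors in model (12) of Guindani and Gelfand (2006).

Put $L=\log T$, and let $\lambda_1\le\dots\le\lambda_n$ denote eigenvalues. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the sites, the priors, the true law and the quantity being predicted, but not on $T$ or on the parameter values in (1). Inequalities involving $T$ are asserted for large $T$.

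Most of our analysis uses only the following property of the prior on $(m,\Sigma)$, with $\Sigma$ positive definite:

$$
\Pi\{|m|\le C,\ \ cL\le\lambda_1(\Sigma)\le\lambda_n(\Sigma)\le CL\}\ge e^{-CL}.\tag{2}
$$

The Matérn SDP satisfies (2), as one sees by taking $\sigma^2\in[L,2L]$ and the other parameters in a compact set. So do normal–inverse Wishart priors.

### 2.2 Gradients and Kriging

Let $V_t$ be one of the following, with $s$, the unit vector $\mathbf u$ and $h>0$ fixed:

- the directional derivative $D_{\mathbf u}\theta_t(s)$ at any location;
- the finite difference $\{\theta_t(s+h\mathbf u)-\theta_t(s)\}/h$, with at least one endpoint unmonitored;
- the value $\theta_t(s)$ at an unmonitored location.

Write $\psi=(\beta,\sigma^2,\phi,\nu)$. Each atom of the SDP is the kriging interpolant of its site values plus an independent Gaussian residual, and the residual does not enter the likelihood. Hence

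$$
V_t\mid\theta_t,\psi,\text{data}\ \sim\ N\big(\mu_\psi(\theta_t),v_\psi\big),\tag{3}
$$

where $\mu_\psi$ and $v_\psi$ are the conditional mean and variance under the base process. This is the sampling step in equation (16) of Guindani and Gelfand (2006). It also holds for a future replicate, $t=T+1$.

**PROPOSITION 1** *Let $\kappa=\sigma^2\min(1,\phi)^{2\nu}$ and $n_d=\binom{d+2}{2}+2$. Uniformly in $\psi$, we have $v_\psi\ge c\kappa$ and $\lambda_1(\Sigma)\ge c\kappa$. If $n\ge n_d$, then also $\lambda_2(\Sigma)\le C\kappa$.*

## 3 Posterior Behavior Under Replication

Let $\varphi_\tau$ be the $N_n(0,\tau^2I)$ density and put $p_{G,\tau}=G*\varphi_\tau$. Suppose that the $Y_t$ are independent with density $p_*=p_{G_*,\tau_*}$, where $\tau_*>0$. We consider three cases.

**Case A.** The nugget is known. The law $G_*$ satisfies $\int e^{c|x|^2}G_*(dx)<\infty$ and $G_*(dx)\ge ce^{-C|x|^2}dx$.

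**Case B.** The nugget is inverse gamma. The law $G_*$ is $\pi_1N_n(\mu_1,K_1)+\pi_2N_n(\mu_2,K_2)$, with $\pi_1,\pi_2>0$ and $\lambda_1(K_1)>\lambda_1(K_2)$.

**Case C.** The nugget is inverse gamma. The law $G_*$ is that of $\eta+Z$, where $\eta$ is a bounded random vector, $Z\sim N_n(0,K)$ is independent of $\eta$, and $0<\lambda_1(K)<\lambda_2(K)$.

Case A covers every finite mixture of nondegenerate normal laws. The laws in Cases B and C also satisfy the two inequalities in Case A.

We say that an event holds *a posteriori* if its posterior probability tends to one, in probability under $p_*$, as $T\to\infty$.

### 3.1 The Base Measure and the Clusters

The first theorem makes no use of spatial structure.

**THEOREM 1** *Consider model (1) with $n\ge2$ and a prior satisfying (2).*

*(i) In Cases A and B, a posteriori,*

$$
cL\le\lambda_1(\Sigma)\le\lambda_n(\Sigma)\le CL,
$$

$$
c(L/\tau)^n\le T^*\le C(L/\tau)^n,\qquad cT^*/L\le\alpha\le CT^*/L.
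$$

*(ii) In Case C, suppose also that $\lambda_2(\Sigma)\le C\lambda_1(\Sigma)$ with prior probability one. Then $\lambda_1(\Sigma)\ge c\log L$ a posteriori.*

*(iii) In Case A, for every weak neighborhood of $G_*$, the measure $G$ lies in it a posteriori.*

In Case A we have $\tau=\tau_*$, so $T^*$ and $\alpha$ have exact orders $(\log T)^n$ and $(\log T)^{n-1}$. Part (iii) is of a standard kind. We include it to show that the divergence in (i) occurs while the distribution at the sites is identified and correctly learned.

### 3.2 The Gradient Posterior

**THEOREM 2** *Consider the Matérn SDP. In Cases A and B, put $R_T=\log T$. In Case C, assume $n\ge n_d$ and put $R_T=\log\log T$. Then*

$$
\Pi(V_t\in I\mid\text{data})\le\frac{C\,|I|}{\sqrt{R_T}}+o_P(1),
$$

*uniformly over intervals $I$ and $t\le T+1$. Moreover, a posteriori, $\sigma^2\ge cR_T$, and in Cases A and B also $\sigma^2\le C\log T$.*

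Thus credible intervals of any fixed level become arbitrarily long. This holds for the gradient of an observed replicate, even at a monitored site.

## 4 Some Distribution Theory

Carathéodory's theorem replaces a mixing distribution by one with few atoms and the same values of finitely many integrals. This device is standard for approximating a single mixture (Ghosal and van der Vaart, 2001). We apply it to every realization of a DP and keep track of the prior mass.

Fix a Borel set $B\subset\mathbb R^n$, a number $\epsilon\in(0,1)$, and a finite dimensional space $\mathcal F$ of Borel functions on $B$ containing the constants. Call an atom of $G$ *active* if it lies in $B$ and has weight at least $\epsilon$. Let $G^\circ$ be the normalized restriction of $G$ to its active atoms. A *reduction* of $G$ is a probability measure $Q$ such that

- $Q$ is carried by active atoms of $G$;
- $\int f\,dQ=\int f\,dG^\circ$ for all $f\in\mathcal F$;
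- the evaluations at the atoms of $Q$ are linearly independent on $\mathcal F$.

A reduction has at most $\dim\mathcal F$ atoms. On probability measures $Q=\sum_{j=1}^kq_j\delta_{x_j}$ with all $x_j\in B$, define the reference measure

$$
\Lambda_k(dQ)=\frac{dx_1\cdots dx_k\;dq_1\cdots dq_{k-1}}{k!\,\prod_{j=1}^k(q_j+\epsilon)}.
$$

**PROPOSITION 2** *Let $G\sim DP(\alpha G_0)$, where $G_0$ has density $g$. Let $F,\widetilde F\ge0$ be measurable functionals, and put*

$$
A_k=\alpha^{k-1}\int\widetilde F(Q)\prod_{j=1}^kg(x_j)\,\Lambda_k(dQ).
$$

*(i) Let $G_0(U)\ge1/2$ and $\delta>0$. Suppose that, whenever $F(G)>0$, the active atoms have total mass at least $1/2$, $G(U)\le\delta$, and $F(G)\le\widetilde F(Q)$ for every reduction $Q$ of $G$. Then*

$$
EF(G)\le\min(1,4\delta)^{\alpha/4}\sum_{k\le\dim\mathcal F}\Big(9+\frac{3\alpha\log(1/\epsilon)}k\Big)^kA_k.
$$

*(ii) Let $1\le M\le1/(4\epsilon)$. Suppose that $F(G)\ge\widetilde F(Q)$ whenever $G\ge(1-2M\epsilon)Q$. Then*

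$$
EF(G)\ge(\epsilon/4)^\alpha\sum_{k\le M}A_k.
$$

The same integrals appear on both sides. We can therefore compare marginal likelihoods at different hyperparameters without evaluating either one.

From now on, $\epsilon=T^{-5}$ and $B=\{|x|\le r\sqrt L\}$, with $r$ a large constant. Define

$$
\bar\tau^2=\begin{cases}\tau_*^2&\text{in Case A},\\ \tau_*^2+\{\lambda_1(K_1)+\lambda_1(K_2)\}/2&\text{in Case B},\\ \tau_*^2+\{\lambda_1(K)+\lambda_2(K)\}/2&\text{in Case C}.\end{cases}
$$

Let $\mathbf v_0$ be a unit eigenvector for the smallest eigenvalue of $K_2$ in Case B, and of $K$ in Case C. The next two propositions hold uniformly for $L^{-n-1}\le\tau\le\bar\tau$.

Call a space of functions *accurate* on a set if it contains the constants and, for every $y\in\mathbb R^n$, has a member within $T^{-5}$ of $\varphi_\tau(y-\cdot)$ uniformly on that set.

**PROPOSITION 3** *There is a space of continuous functions, accurate on $B$, of dimension at most $C(L/\tau)^n$. If $\tau\ge\tau_*$, $m\in\mathbb R^n$ and $\mathbf v_1,\mathbf v_2$ are orthonormal, there is a space of dimension at most $CL^n/(\log L)^2$ that is accurate on*

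$$
B_0=\{x\in B:|\mathbf v_i^\top(x-m)|\le L^{1/4},\ i=1,2\}.
$$

The last proposition says where the atoms of a good approximation must lie. Let $\operatorname{dist}$ denote the uniform distance between distribution functions on $\mathbb R^n$. Put $\mathcal E=\mathbf v_0^\perp$ if we are in Case C and $\tau>\tau_*$, and $\mathcal E=\mathbb R^n$ otherwise.

**PROPOSITION 4** *Let $Q$ be a finitely supported probability measure on $B$ with $\operatorname{dist}(p_{Q,\tau},p_*)\le T^{-1/4}$. For every unit vector $\mathbf v\in\mathcal E$ and every real $a$, at least $c(L/\tau)^{\dim\mathcal E}$ atoms $x$ of $Q$ satisfy $|\mathbf v^\top x-a|\ge c\sqrt L$.*

When $\mathcal E=\mathbb R^n$, the counts in Propositions 3 and 4 have the same order. A fixed fraction of the atoms of any well-fitting reduction is then far from the center, wherever that center is placed.

## 5 Model Fitting and Inference

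The parameter $\psi$ has two roles in the SDP. It describes the scatter of the unweighted clusters, and it governs interpolation. Theorem 2 shows that these roles can conflict, so we separate them.

Choose a measurable map $G\mapsto\psi(G)$ from distributions on $\mathbb R^n$ to Matérn parameters. Keep model (1), but continue each atom off the sites by the Gaussian conditional distribution with parameter $\psi(G)$. For the given sites this defines a proper prior on distributions of surfaces. The sampler for (1) is unchanged. Afterwards, one draws $G$ from its conjugate conditional distribution and uses $\psi(G)$ in (3).

**PROPOSITION 5** *In Case A, suppose that $\psi(\cdot)$ is weakly continuous at $G_*$, and put $\psi_*=\psi(G_*)$. Under the modified prior, for each fixed $t$, the posterior of $V_t$ converges weakly, in probability, to*

$$
\frac1{p_*(Y_t)}\int N\big(\mu_{\psi_*}(x),v_{\psi_*}\big)\,\varphi_{\tau_*}(Y_t-x)\,G_*(dx).
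$$

*If the true surfaces are Matérn Gaussian with parameter $\psi_*$, this is the true conditional distribution of $V_t$ given $Y_t$.*

For example, $\psi(G)$ may minimize the Prokhorov distance between $G$ and $N_n(m,\Sigma)$ over a compact set of parameters. If that set contains the true Matérn parameter and $\psi\mapsto(m,\Sigma)$ is injective on it, the hypotheses hold.

## 6 An Example

The simulation in Section 7 of Guindani and Gelfand (2006) mixes two Gaussian processes with different mean surfaces. If their covariance matrices at the sites have different smallest eigenvalues, it falls under Case B. In the numerical study the two components share a Matérn covariance matrix $K$, and there are $n=50$ random sites in the plane, where $n_d=8$. This is Case C, with $\eta$ taking two values, provided that $\lambda_1(K)$ is simple.

That condition holds for Lebesgue almost every configuration. The discriminant of $K$ is real analytic on the connected open set of configurations of distinct planar points. It is nonzero when the sites form widely separated pairs of different lengths, with one isolated site if $n$ is odd. Its zero set is therefore null.

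Hence Theorem 2 applies to that design, with its stated priors, as replicates are added. Taking $\eta$ constant gives the same conclusion for a single Matérn Gaussian process at almost any configuration of eight or more planar sites.

## 7 Summary and Extensions

In the three cases studied, the SDP fits the distribution of the data while its gradient and kriging posteriors diverge. Theorem 1 applies equally to other DP normal location mixtures of the form (1) that satisfy (2).

The results are asymptotic and the growth is slow. They do not measure the distortion at a particular sample size such as $T=100$. In Case C we prove only a lower bound, and we do not claim that $\log\log T$ is the true order. Heavy-tailed replicates, covariates that change with $t$, and the limiting posterior of $(\phi,\nu)$ remain to be studied.

## Appendix

**Proof of Proposition 1:** We use the spectral argument for lower bounds on prediction variances (Pitt, 1978). The spectral density is

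$$
f(\omega)=c_\nu\sigma^2\phi^{2\nu}(\phi^2+|\omega|^2)^{-\nu-d/2},
$$

with $c_\nu$ bounded above and below on $[1,2]$. Let $\chi_0$ be smooth with compact support, and put $\chi(\cdot)=\chi_0\{\max(1,\phi)(\cdot-s_0)\}$. A change of variables gives $\int|\hat\chi|^2/f\le C/\kappa$. If $\ell$ is a finite linear combination of evaluations and first derivatives, Fourier inversion and the Cauchy–Schwarz inequality give

$$
\operatorname{Var}\ell(\theta)\ge c\kappa\,|\ell(\chi)|^2.
$$

Take $\ell(\theta)=V-\sum_ja_j\theta(s_j)$. Let $s_0$ be the location of the derivative, or an unmonitored point entering $V$. Choose the support of $\chi_0$ so small that $\chi$ vanishes near all other points involved. For a derivative, require $\chi_0(0)=0$ and $D_{\mathbf u}\chi_0(0)=1$; otherwise require $\chi_0(0)=1$. Then $|\ell(\chi)|\ge c$ for all $a$, so $v_\psi\ge c\kappa$. For $\ell(\theta)=\sum_ja_j\theta(s_j)$ with $|a|=1$, take $\chi_0(0)=1$ and center $\chi$ at a site with $|a_j|\ge n^{-1/2}$. This gives $\lambda_1(\Sigma)\ge c\kappa$.

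If $\phi\ge1$, then $\lambda_2(\Sigma)\le n\sigma^2=n\kappa$. If $\phi<1$ and $n\ge n_d$, the vectors $a$ that annihilate all polynomials of degree at most two form a space of dimension at least two. A unit vector in this space satisfies $|\sum_ja_je^{i\omega^\top s_j}|\le C\min(1,|\omega|^3)$, and so

$$
a^\top\Sigma a\le C\kappa\int\min(1,|\omega|^6)\,|\omega|^{-2\nu-d}\,d\omega\le C\kappa.
$$

The min–max principle completes the proof. ∎

**Proof of Proposition 2:** For a set $S$ of atoms, let $G_S$ be the restriction of $G$ to $S$. Let $\rho\sim\text{Beta}(\alpha,1)$ and $G'\sim DP(\alpha G_0)$ be independent. For measurable $h\ge0$,

$$
E\sum_{|S|=k}h(G_S,G-G_S)=\frac{\alpha^{k-1}}{k!}\,E\int h\Big(\sum_jw_j\delta_{x_j},\rho G'\Big)\prod_{j=1}^k\frac{g(x_j)}{w_j}\,dx\,dw,\tag{4}
$$

where $w$ ranges over positive vectors with sum $1-\rho$ and $dw=dw_1\cdots dw_{k-1}$. This is a form of the formula of Watterson (1976). To verify it, list the atoms in size-biased order, which gives the stick-breaking representation (Pitman, 1996). With $r_j=1-w_1-\dots-w_j$, the first $k$ weights have density $\alpha^kr_k^{\alpha-1}/\prod_{j\le k}r_{j-1}$, and the normalized remainder is an independent DP. Dividing by the probability $\prod_{j\le k}(w_j/r_{j-1})$ that $k$ given atoms come first in a given order yields (4).

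(i) Suppose $F(G)>0$. Let the active atoms be $x_1,\dots,x_N$, with weights $w_i$ and total mass $W\ge1/2$. Minimize $\sum_iw_i'/w_i$ over the compact polytope

$$
\Big\{w'\ge0:\ \sum_iw_i'f(x_i)=\sum_iw_if(x_i)\text{ for all }f\in\mathcal F\Big\}.
$$

The minimum is at most $N$ and is attained at a vertex. The evaluations on the support $S$ of a vertex are linearly independent, so $q_i=w_i'/W$ defines a reduction $Q_S$. Since $\sum_{i\in S}(q_i+\epsilon)/w_i\le3N$, the arithmetic–geometric mean inequality gives, with $k=|S|$,

$$
F(G)\le\widetilde F(Q_S)\Big(\frac{3N}k\Big)^k\prod_{i\in S}\frac{w_i}{q_i+\epsilon}\;\mathbf 1\{(G-G_S)(U)\le\delta\}.
$$

A set $S$ is the support of at most one reduction. Sum the right side over all such sets and apply (4). The factors $w_i$ cancel.

Now fix $\rho$, $G'$ and $x_1,\dots,x_k$. Where the integrand is nonzero, $W$ equals $1-\rho$ plus the active mass of $\rho G'$. Also $Wq=w+e$, where $e$ is the unique vector for which $\sum_je_jf(x_j)$ equals the integral of $f$ over the active part of $\rho G'$, for all $f\in\mathcal F$. Neither $W$ nor $e$ depends on $w$. Therefore $dw=W^{k-1}dq\le dq$, and

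$$
EF(G)\le\sum_{k\le\dim\mathcal F}A_k\,E\Big[\Big(3+\frac{3N'}k\Big)^k\mathbf 1\{\rho G'(U)\le\delta\}\Big],\tag{5}
$$

where $N'$ counts the atoms of $\rho G'$ with weight at least $\epsilon$.

The measure $\rho G'$ is a stick-breaking sum with its first term deleted. The negative logarithms of the successive remainders form a Poisson process of rate $\alpha$. Hence $N'$ is bounded by a Poisson variable $P$ with mean $\mu=\alpha\log(1/\epsilon)$. The identity $EP^j=\mu E(P+1)^{j-1}$ gives $\|P\|_j\le\mu+j$ by induction.

Next, $\rho G'(U)\sim\text{Beta}(a,\alpha-a+1)$ with $a=\alpha G_0(U)\ge\alpha/2$. For $\delta\le1/4$, comparing the beta integrals over $[0,\delta]$ and $[0,1/2]$ gives

$$
P\{\rho G'(U)\le\delta\}\le2^\alpha\delta^a\le(4\delta)^{\alpha/2}.
$$

Apply the Cauchy–Schwarz inequality in (5), with $j=2k$ above, to obtain (i).

(ii) A realization of $G$ has at most one set $S$ whose atoms each weigh at least $\epsilon/2$ and whose complement has mass at most $\epsilon/4$. We may therefore bound $EF(G)$ below by summing (4) over $k\le M$, restricted to such sets. For $\rho\le\epsilon/4$, substitute

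$$
w_j=b\,(q_j+\epsilon),\qquad b=\frac{1-\rho}{1+k\epsilon}\in[1-2M\epsilon,1].
$$

Then $w_j\ge\epsilon/2$, $G\ge(1-2M\epsilon)Q$, and $dw/\prod_jw_j\ge dq/\prod_j(q_j+\epsilon)$. Finally, $P(\rho\le\epsilon/4)=(\epsilon/4)^\alpha$. ∎

**Proof of Proposition 3:** In any orthonormal coordinates, $\varphi_\tau$ is a product of univariate normal densities bounded by $L^{n+1}$. It suffices to approximate each factor within $T^{-6}$ and take tensor products.

In one coordinate, let $P=C_1\sqrt L$ with $C_1\ge8r$ large. If $|y|>P/4$, approximate by zero. Otherwise the factor is within $T^{-7}$ of its $P$-periodization on $|x|\le r\sqrt L$. The Fourier coefficients of the periodization have modulus $P^{-1}\exp(-2\pi^2j^2\tau^2/P^2)$, and those with $|j|>CL/\tau$ sum to at most $T^{-7}$. Thus $CL/\tau$ sines and cosines suffice.

On an interval of radius $L^{1/4}$, use instead the Taylor polynomial of degree $j-1$ about the midpoint. The $j$th derivative of the factor is bounded by $\tau^{-j-1}\sqrt{j!}$. For $\tau\ge\tau_*$ the error is therefore at most $C(L^{1/4}/\tau_*)^j/\sqrt{j!}$, which is below $T^{-6}$ for $j=\lceil CL/\log L\rceil$. Use these polynomials in directions $\mathbf v_1$ and $\mathbf v_2$. ∎

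**Proof of Proposition 4:** *Step 1: Fourier transforms.* For a small constant $\gamma_0>0$, all $|z|\le\gamma_0\sqrt L$ and all $\omega$,

$$
\Big|\int e^{(z+i\omega)^\top y}\{p_{Q,\tau}(y)-p_*(y)\}\,dy\Big|\le(1+|\omega|)^nT^{-1/5}.\tag{6}
$$

To see this, insert a smooth cutoff at radius $C\sqrt L$, which changes the integral by at most $T^{-1}$. Then integrate by parts once in each coordinate. The result is at most $L^C(1+|\omega|)^nT^{C\gamma_0-1/4}$.

We claim that there are positive measures $\widetilde Q$ and $Q_*$ on $\mathcal E$ with the following properties. The first is carried by the projections of the atoms of $Q$. The second is a probability measure with $Q_*(dx)\ge ce^{-C|x-x_*|^2}dx$ for some $x_*$. For a constant $c_0>0$ and all $\omega\in\mathcal E$,

$$
\Big|\int e^{i\omega^\top x}\,(\widetilde Q-Q_*)(dx)\Big|\le T^{-c_0}(1+|\omega|)^ne^{\tau^2|\omega|^2/2}.\tag{7}
$$

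If $\tau\le\tau_*$, take $\widetilde Q=Q$ and $Q_*=G_**N_n(0,(\tau_*^2-\tau^2)I)$, and use (6) with $z=0$.

In Case C with $\tau>\tau_*$, let $\widetilde Q$ be the projection of $Q$ on $\mathcal E$. On that space, the eigenvalues of $K+(\tau_*^2-\tau^2)I$ are at least $\{\lambda_2(K)-\lambda_1(K)\}/2$. Let $Q_*$ be the centered normal law with this covariance, convolved with the law of the projection of $\eta$. Again (6) applies with $z=0$.

In Case B with $\tau>\tau_*$, put $K_i'=K_i+(\tau_*^2-\tau^2)I$, so that $\lambda_1(K_1')\ge c$. Take $z=\gamma_0\sqrt L\,\mathbf v_0$ and

$$
\widetilde Q(dx)=\frac{e^{z^\top x}\,Q(dx)}{\pi_1\exp(z^\top\mu_1+z^\top K_1'z/2)},\qquad Q_*=N_n(\mu_1+K_1'z,K_1').
$$

The denominator exceeds one. Divide (6) by it and by the transform of $\varphi_\tau$ at $z+i\omega$. The first component of $G_*$ then contributes exactly the Fourier transform of $Q_*$. The second contributes at most

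$$
C\exp\{C|z|-z^\top(K_1-K_2)z/2+\tau^2|\omega|^2/2\}
$$

in modulus. Since $\mathbf v_0^\top(K_1-K_2)\mathbf v_0>0$, (7) follows.

*Step 2: a vanishing polynomial.* Let $n'=\dim\mathcal E$, and choose orthonormal coordinates $x^{(1)},\dots,x^{(n')}$ on $\mathcal E$ with $x^{(1)}=\mathbf v^\top x$. For small constants $\gamma,\gamma'>0$, put $h=\sqrt{\gamma L}$, $l=\lfloor\gamma L/\tau\rfloor$, and

$$
\zeta_1=e^{i(x^{(1)}-a)/h},\qquad\zeta_j=e^{ix^{(j)}/h}\quad(j\ge2).
$$

Suppose that fewer than $l^{n'}$ atoms of $Q$ satisfy $|\mathbf v^\top x-a|\ge\gamma'h$. Then some nonzero polynomial $R(\zeta)$, of degree less than $l$ in each variable, vanishes at all these atoms. Put $S=(1-\zeta_1)^lR$, scaled so that the coefficients of $S$ have Euclidean norm one.

Expanding $(1-\zeta_1)^{-l}$ shows that the coefficients of $R$ have norm at most $\sum_{j<l}\binom{l+j-1}{j}\le4^l$. Hence $|R|\le l^{n'/2}4^l$. At the remaining atoms $|1-\zeta_1|<\gamma'$, and $\widetilde Q$ has mass at most two by (7). Therefore

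$$
\int|S|^2\,d\widetilde Q\le2l^{n'}(4\gamma')^{2l}.
$$

Parseval's identity on the cube of side $2\pi h$ centered at $x_*$ gives

$$
\int|S|^2\,dQ_*\ge T^{-C_1\gamma},
$$

with $C_1$ independent of $\gamma$. The Fourier coefficients of $|S|^2$ have absolute sum at most $2l^{n'}$, and its frequencies satisfy $\tau^2|\omega|^2/2\le2n\gamma L$. By (7), the two integrals differ by at most $L^CT^{2n\gamma-c_0}$.

Choose $\gamma$ with $(C_1+2n)\gamma<c_0$. Since $l\ge\gamma L/(2\bar\tau)$, we can then choose $\gamma'$ so that the first integral is $o(T^{-C_1\gamma})$. This is a contradiction. ∎

**Proof of Theorem 1:** Take $r$ so large that $G_*(B^c)\le T^{-5}$, that $P(|Y_1|>r\sqrt L/2)\le T^{-2}$, and that, for $\tau\le\bar\tau$, both the supremum and the integral of $\varphi_\tau$ over $|y|\ge r\sqrt L/2$ are at most $T^{-5}$. We work on the event $\max_t|Y_t|\le r\sqrt L/2$, whose probability tends to one. Define

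$$
\mathcal L_\tau(G)=\prod_tp_{G,\tau}(Y_t),\qquad\widetilde{\mathcal L}_\tau(G)=\prod_t\{p_{G,\tau}(Y_t)+T^{-3}\},\qquad I_k(\tau)=\int\widetilde{\mathcal L}_\tau\,d\Lambda_k.
$$

Let $Z_\tau$ be the prior mean of $\mathcal L_\tau(G)$, integrating over $G,\alpha,m$ and $\Sigma$.

*Step 1: a lower bound for $Z_\tau$.* For $\alpha_0\ge1$ and $\tau\le\bar\tau$, we show that

$$
Z_\tau\ge e^{-C\alpha_0L}\sum_{k\le T}\alpha_0^{k-1}(cL^{-n/2})^kI_k(\tau).\tag{8}
$$

Restrict to $\alpha\in[\alpha_0,2\alpha_0]$ and to the event in (2). This set has prior mass at least $e^{-C\alpha_0L}$. Fix hyperparameters in it. The base density and its convolution with $\varphi_\tau$ are at least $cL^{-n/2}$ on $B$.

For $J\subset\{1,\dots,T\}$, draw the $\theta_t$ with $t\in J$ last in the Pólya urn, and retain only the terms in which each is a fresh draw from the base measure. This gives

$$
E\mathcal L_\tau(G)\ge T^{-2|J|}\,E\prod_{t\notin J}p_{G,\tau}(Y_t).
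$$

Expanding the product that defines $\widetilde{\mathcal L}_\tau$, we obtain $E\widetilde{\mathcal L}_\tau\le(1+1/T)^TE\mathcal L_\tau$. Now (8) follows from Proposition 2(ii) with $M=T$, $F=2\widetilde{\mathcal L}_\tau$ and $\widetilde F=\widetilde{\mathcal L}_\tau$.

*Step 2: preliminary concentration.* Apply Carathéodory's theorem and Proposition 3 to $G_*$ conditioned on $B$. This gives a measure $Q_0$ on $B$, with $k\le CL^n$ atoms, such that $\|p_{Q_0,\tau_*}-p_*\|_\infty\le CT^{-5}$.

Move each atom by at most $T^{-5}$ within $B$, and replace the weight vector $q$ by $(1-T^{-5})q+T^{-5}q'$, with $q'$ any probability vector. The resulting measures have $\Lambda_k$-mass at least $e^{-CkL}$. For $|\tau-\tau_*|\le T^{-5}$, each satisfies $\|p_{Q,\tau}-p_*\|_\infty\le T^{-3}$. By (8) with $\alpha_0=1$,

$$
\int Z_\tau\,\Pi(d\tau)\ge e^{-CL^{n+1}}\prod_tp_*(Y_t).\tag{9}
$$

Let $\mathcal G$ be the set on which

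- $\alpha\le L^{n+2}$ and $\tau\ge L^{-n-1}$;
- the atoms of $G$ with weight below $\epsilon$ have total mass at most $L^{n+5}\epsilon$;
- $\operatorname{dist}(p_{G,\tau},p_*)\le T^{-1/3}$.

The first two conditions fail with prior probability at most $e^{-cL^{n+2}}$. For the second, note that the mass left after $j=\lceil L^{n+4}\rceil$ sticks exceeds $\epsilon$ with probability $P\{\text{Poisson}(5\alpha L)\ge j\}$, which is at most $e^{-j}$ when $\alpha\le L^{n+2}$. By (9) and Fubini's theorem, both conditions hold a posteriori.

For the third, we use the inequality of Vapnik and Chervonenkis (1971). It implies that an empirical distribution function on $\mathbb R^n$ has uniform error above $x$ with probability at most $CT^ne^{-cTx^2}$. Reject $p_*$ when the empirical distance from it exceeds $T^{-1/3}/2$. Both error probabilities of this test are at most $e^{-cT^{1/3}}$, uniformly over alternatives violating the third condition. Another use of (9) and Fubini's theorem shows that $\mathcal G$ holds a posteriori. Part (iii) now follows from Lévy's continuity theorem.

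On $\mathcal G$ we also have $\tau\le\bar\tau$. Indeed, in Cases B and C some multiple $\omega_0$ of $\mathbf v_0$ satisfies $|\hat p_*(\omega_0)|>e^{-\bar\tau^2|\omega_0|^2/2}$. In Case B, this is because the second component dominates the transform far out along $\mathbf v_0$. In Case C, failure would give the bounded variable $\mathbf v_0^\top\eta$ a characteristic function with Gaussian decay, and hence a real analytic density, which is impossible. So mixtures with $\tau>\bar\tau$ stay a positive distance from $p_*$.

Since the noise is symmetric, each one-sided coordinate tail of $G$ is at most twice that of $p_{G,\tau}$. Thus, on $\mathcal G$,

$$
G(|\theta|>x)\le C(e^{-cx^2}+T^{-1/3}).\tag{10}
$$

These constants do not depend on $r$, so we may assume $r$ large enough that the active atoms have mass at least $1-CT^{-1/3}$. The inactive atoms contribute at most $T^{-4}$ to each $p_{G,\tau}(Y_t)$.

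If $\mathcal F$ is accurate on $B$, every reduction $Q$ of $G$ satisfies $\|p_{Q,\tau}-p_{G^\circ,\tau}\|_\infty\le2T^{-5}$. By the choice of $r$, the $L^1$ distance is then at most $T^{-4}$. Consequently, on $\mathcal G$,

$$
\mathcal L_\tau(G)\le\widetilde{\mathcal L}_\tau(Q),\qquad\operatorname{dist}(p_{Q,\tau},p_*)\le T^{-1/4}.\tag{11}
$$

In the next two steps we fix $\tau\in[L^{-n-1},\bar\tau]$ and $(\alpha,m,\Sigma)$, and put $F=\mathcal L_\tau\mathbf 1_{\mathcal G}$. We set $\widetilde F(Q)=\widetilde{\mathcal L}_\tau(Q)$ if $Q$ satisfies the distance bound in (11) and has linearly independent evaluations on $\mathcal F$, and $\widetilde F(Q)=0$ otherwise. Let $g$ be the $N_n(m,\Sigma)$ density, and let $\mathbf v_i$ be orthonormal eigenvectors for $\lambda_i=\lambda_i(\Sigma)$.

*Step 3: the comparison when $\mathcal E=\mathbb R^n$.* Take the first space in Proposition 3, and let $M=\lceil C(L/\tau)^n\rceil$ bound its dimension. Then $L\le M\le T$. Put

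$$
\alpha_0=M/L,\qquad\xi=\alpha/\alpha_0,\qquad y_i=\lambda_i/L.
$$

If $\widetilde F(Q)>0$, Proposition 4 gives $cM\le k\le M$ and $\sum_j\{\mathbf v_i^\top(x_j-m)\}^2\ge cML$ for every $i$. Hence

$$
\prod_jg(x_j)\le L^{-nk/2}\prod_{i=1}^ny_i^{-k/2}e^{-cM/y_i}\le L^{-nk/2}\exp\{M(C-c/y_1-c\log^+y_n)\}.
$$

In the last inequality we used $k\le M$ for the factors with $y_i\le1$, and $k\ge cM$ for the others. Also,

$$
(9+15\alpha L/k)^k\,\alpha^{k-1}\le C^M(1+\xi)^{2M}\alpha_0^{k-1}.
$$

The set $U=\{|\theta|>\sqrt{\lambda_1}/2\}$ has base probability at least $1/2$, whatever $m$ is. By (10), we may take $\delta=C\exp\{-cL\min(y_1,1)\}$. For every $b\in(0,1/4]$ we have $\min(1,4\delta)^{\alpha/4}\le(4\delta)^{b\alpha}$. A small constant $b$ therefore gives

$$
\min(1,4\delta)^{\alpha/4}\le\exp\{b_\alpha\alpha/2-cM\xi\min(y_1,1)\}.
$$

Insert these three bounds in Proposition 2(i) and compare with (8) term by term. We obtain

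$$
E(F\mid\alpha,m,\Sigma)\le Z_\tau\,e^{b_\alpha\alpha/2}\,e^{M\Phi},
$$

where

$$
\Phi=C+2\log(1+\xi)-c\{\xi\min(y_1,1)+1/y_1+\log^+y_n\}.
$$

Now $\xi\min(y_1,1)+1/(2y_1)\ge\min(\xi,\sqrt{2\xi})$. So there is a constant $C_2$ such that $\Phi\le-1$ whenever $\max(\xi,1/y_1,y_n)>C_2$. The factor $e^{b_\alpha\alpha/2}$ has finite prior mean. Thus, given $\tau$, the intersection of this event with $\mathcal G$ has posterior probability at most $Ce^{-M}\le C/T$.

The bound is uniform in $\tau$. A posteriori, whenever $\mathcal E=\mathbb R^n$, we therefore have

$$
cL\le\lambda_1\le\lambda_n\le CL,\qquad\alpha\le C(L/\tau)^n/L.\tag{12}
$$

*Step 4: Case C with $\tau>\tau_*$.* Suppose $\lambda_1\le\gamma\log L$, where $\gamma\in(0,1)$ will be small. We may assume $\alpha\le L^{n+2}$. Let $\mathcal F$ consist of the functions that agree on $B_0$ with a member of the second space in Proposition 3, and on $B\setminus B_0$ with a member of the first. If $\widetilde F(Q)>0$, linear independence allows at most $M_0=CL^n/(\log L)^2$ atoms in $B_0$.

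Put $\ell_j=(x_j-m)^\top\Sigma^{-1}(x_j-m)$. Proposition 2(i) with $U=\mathbb R^n$ and $\delta=1$, together with (8) for $\alpha_0=1$, gives

$$
\frac{E(F\mid\alpha,m,\Sigma)}{Z_\tau}\le\sup_{\widetilde F(Q)>0}\exp\Big\{CL+\sum_j(\Delta-\ell_j/2)\Big\},\tag{13}
$$

where $\Delta=C\log L+(n/2)\log^+(1/\lambda_1)$. Note that $\lambda_1\Delta\le C\gamma(\log L)^2+C$.

An atom outside $B_0$ has $\ell_j\ge\sqrt L/\lambda_2\ge c\sqrt L/\lambda_1\ge4\Delta$. So the sum in (13) is at most $M_0\Delta-\frac14\sum_j\ell_j$.

The span of $\mathbf v_1$ and $\mathbf v_2$ contains a unit vector $\mathbf v\in\mathcal E$, and $\ell_j\ge\{\mathbf v^\top(x_j-m)\}^2/\lambda_2$. Proposition 4 therefore gives $\sum_j\ell_j\ge cL^n/\lambda_1$. The exponent in (13) is at most

$$
\frac{L^n}{\lambda_1}\Big\{\frac{C\log L}{L^{n-1}}+C\gamma+\frac C{(\log L)^2}-c\Big\}.
$$

For small $\gamma$, this is below $-cL^n/\log L$, uniformly in the parameters. Integrating over the prior, and using (12) for $\tau\le\tau_*$, proves (ii).

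*Step 5: the clusters in Cases A and B.* Given the $\theta_t$, the hyperparameters and the data, the mass of $G$ outside $\{\theta_1,\dots,\theta_T\}$ has mean $\alpha/(\alpha+T)$. It is therefore at most $T^{-1/2}$ a posteriori. The normalized restriction of $G$ to $\{\theta_1,\dots,\theta_T\}\cap B$ then satisfies the hypothesis of Proposition 4. Hence $T^*\ge c(L/\tau)^n$.

With $G$ integrated out, the full conditional density of $\alpha$ is proportional to $\alpha^{T^*+a_\alpha-1}e^{-b_\alpha\alpha}/\prod_{i=0}^{T-1}(\alpha+i)$. Put

$$
h(\alpha)=b_\alpha\alpha+\sum_{i=0}^{T-1}\frac\alpha{\alpha+i}.
$$

The log density of $\log\alpha$ has derivative $T^*+a_\alpha-h(\alpha)$. Integration by parts gives, under this conditional distribution,

$$
Eh(\alpha)=T^*+a_\alpha,\qquad\operatorname{Var}h(\alpha)=E\{\alpha h'(\alpha)\}\le Eh(\alpha).
$$

Since $T^*\to\infty$, Chebyshev's inequality gives $T^*\le2h(\alpha)\le2+C\alpha L$ a posteriori. Together with (12) and the lower bound on $T^*$, this proves (i). ∎

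**Proof of Theorem 2:** Since $\sigma^2=\operatorname{tr}\Sigma/n$, Theorem 1(i) gives $cL\le\sigma^2\le CL$ a posteriori in Cases A and B. It also bounds the condition number of $H$. As $\phi\to0$, $H$ tends to the matrix of ones, uniformly in $\nu\in(1,2)$. Hence $\phi\ge c$ and $\kappa\ge cL$ a posteriori.

In Case C, Proposition 1 verifies the extra hypothesis of Theorem 1(ii). It then gives $\sigma^2\ge\kappa\ge c\lambda_1(\Sigma)\ge c\log L$ a posteriori.

In every case, $v_\psi\ge cR_T$ a posteriori by Proposition 1. A normal density with variance $v$ is at most $(2\pi v)^{-1/2}$, so (3) yields

$$
\Pi(V_t\in I\mid\text{data})\le\Pi(v_\psi<cR_T\mid\text{data})+C|I|/\sqrt{R_T}.
$$

The first term does not depend on $t$ or $I$. ∎

**Proof of Proposition 5:** Given $G$ and the data, $\theta_t$ has law $\varphi_{\tau_*}(Y_t-x)G(dx)/p_{G,\tau_*}(Y_t)$. For fixed $Y_t$, this law is weakly continuous in $G$. The kernel $N(\mu_\psi(x),v_\psi)$ is weakly continuous in $(x,\psi)$. The conditional law of $V_t$ given $G$ and the data is therefore weakly continuous at $G_*$, where it equals the stated limit. Theorem 1(iii) completes the proof. ∎
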